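\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath}
\def\qed{\hfill$\Box$\medskip}
\def\proof{\noindent{\it Proof.\ }}
\def\bS{{\bf S}}
\def\id{{\rm id}}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\begin{document}

\title{\LARGE\bf Mean Field Stochastic Games with Resetting and Positive Externalities: Finite Horizon Dichotomies for Uniqueness and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the finite horizon mean field game of Huang and Ma, in which a player either lets a scalar state $x$ deteriorate or pays to reset it. The running cost is $R_1(x)R_2(z)$, where $z$ is the population mean and both factors are strictly increasing. Such a game has threshold best responses and at most one stationary equilibrium. We show that the finite horizon solution is unique for all choices of the other data if and only if $R_1$ is affine. We then fix $R_2(z)=1+(z-1/10)^3$ and any non-affine polynomial $R_1$ with rational coefficients. Suitable noise and initial distributions make the game simulate an arbitrary two-action network game. For this one cost there can be exponentially many solutions, and computing a solution to inverse polynomial accuracy is PPAD-complete. For affine $R_1$ the same task takes polynomial time.
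\end{abstract}

\section{Introduction}

Mean field game theory replaces a game among many small players by one control problem and a consistency condition \cite{HMC06,LL07}. The value of this replacement depends on whether the consistency condition has only one solution, and on whether a solution can be computed. The monotonicity condition of Lasry and Lions \cite{LL07} gives uniqueness, and in finite state models with uncoupled dynamics it also leads to efficient algorithms; see \cite{ABS26} and the references there. The condition is restrictive, and substitutes have been sought in several directions \cite{GM23,LW22}.

Huang and Ma \cite{HM17} proposed to rely on order instead. In their model the state $x\in[0,1]$ is a risk level which increases randomly until the player resets it. The running cost is $R_1(x)R_2(z)$, where $z$ is the mean state, and an increasing $R_2$ expresses positive externalities. They proved that best responses are threshold policies and that there is at most one stationary equilibrium; its existence is treated in \cite{HM19}. A cost of this form is Lasry--Lions monotone only for affine $R_1$, so their uniqueness theorem reaches well beyond that condition. For the finite horizon game, which is the one that supplies their $\epsilon$-Nash strategies, they obtained a solution from Brouwer's theorem. It remained open whether positive externalities make this solution unique. It also remained open whether the threshold structure makes it easy to find, although avoiding heavy computation was a stated purpose of the model.

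This paper answers both questions, and in each case the dividing line is whether $R_1$ is affine. For every continuous, strictly increasing, non-affine $R_1$ and every discount factor, the remaining data can be chosen so that uniqueness fails with horizon two.

Our main result shows how far the failure goes. Fix $R_2(z)=1+(z-1/10)^3$ and any strictly increasing non-affine polynomial $R_1$ with rational coefficients, for instance $R_1(x)=x^2$. Every two-action network game can then be encoded in the noise distribution, the initial distribution and the effort cost. Each solution of the mean field game displays an approximate equilibrium of the network game, and each equilibrium that is strict by a given margin is displayed by some solution. It follows that a game with at most one stationary equilibrium can have $2^n$ solutions on every sufficiently long horizon. It also follows that finding a solution to inverse polynomial accuracy is PPAD-complete, and that it is NP-hard to tell whether all solutions nearly agree. These are worst case statements. The distributions we use are highly concentrated, and the proof uses the critical point of $R_2$.

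Familiar examples of non-uniqueness rest on an incentive to follow the crowd \cite{BF19,HL19}, whereas here a worse population makes a bad state more costly. The closest complexity result is due to Yardim, Goldman and He \cite{YGH24}, who proved PPAD-completeness for general finite state mean field games. In their instances the rewards belong to the input and depend on the whole distribution. Public goods games are PPAD-hard when the players are placed on a directed network \cite{PP21}. In the present model the cost is fixed, the players are identical, the dynamics are time homogeneous, and the interaction is a single average. The network therefore has to be laid out along the time axis, which is the new step. Our simulation theorem is similar in spirit to the indeterminacy theorem of \cite{BM86} for growth models.

The paper proceeds as follows. Section \ref{sec:model} recalls the model and Section \ref{sec:uni} characterizes uniqueness. Section \ref{sec:sim} proves the simulation theorem. Section \ref{sec:comp} derives its consequences, and Section \ref{sec:con} concludes. Technical proofs are in the appendices.

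\section{The Markov Decision Process Model}
\label{sec:model}

\subsection{Dynamics and costs}

We work with the infinite population limit. A representative player has state $x_t\in\bS=[0,1]$ and action $a_t\in\{0,1\}$, where $0$ means waiting and $1$ means resetting. Write $x\circ y=1-(1-x)(1-y)$. The dynamics are
$$
x_{t+1}=(1-a_t)\,(x_t\circ\xi_{t+1}),
$$
where the $\xi_t$ are independent copies of a random variable $\xi\in\bS$, independent of $x_0$. A policy $\pi$ selects $a_t$ as a function of $x_0,\xi_1,\dots,\xi_t$ and an independent random seed. Given $\rho\in(0,1)$, $\gamma>0$ and a mean field $z=(z_0,\dots,z_T)\in\bS^{T+1}$, the cost is
$$
J(\pi,z)=E^\pi\sum_{t=0}^T\rho^t\big[R_1(x_t)R_2(z_t)+\gamma a_t\big].
$$
We use three assumptions.

(A1) $x_0$ has a probability density.

(A2) $\xi$ has a probability density which is positive a.e. on $\bS$.

(A3) $R_1\ge0$ and $R_2>0$ are continuous and strictly increasing.

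Under (A1)-(A3) there is at most one stationary equilibrium \cite[Theorem 7]{HM17}. Subtracting a constant from $R_1$ changes $J$ by an amount independent of $\pi$. So we assume $R_1(0)=0$ and write $f=R_1$. We call $p_t=R_2(z_t)$ the price at time $t$.

\begin{defn}
Let $\tau\ge0$. A path $z\in\bS^{T+1}$ is a $\tau$-solution if some policy $\pi$ satisfies
$$
J(\pi,z)\le\inf_{\pi'}J(\pi',z)+\tau,\qquad |E^\pi x_t-z_t|\le\tau,\quad 0\le t\le T.
$$
A solution is a $0$-solution.
\end{defn}

\subsection{The best response}

Let $Qg(x)=Eg(x\circ\xi)$ and $\id(x)=x$. The value functions satisfy $V_{T+1}=0$ and
$$
V_t(x)=p_tf(x)+\min\{\rho QV_{t+1}(x),\ \gamma+\rho V_{t+1}(0)\}.
$$
The advantage of resetting is $D_t(x)=\rho QV_{t+1}(x)-\rho V_{t+1}(0)-\gamma$. For any distributions of $\xi$ and $x_0$, telescoping gives
\begin{align}
J(\pi,z)-\inf_{\pi'}J(\pi',z)=E^\pi\sum_{t=0}^T\rho^t\big[D_t(x_t)^+(1-a_t)+D_t(x_t)^-a_t\big].\label{regret}
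\end{align}
Under (A1)-(A3), $D_t$ is continuous and strictly increasing for $t<T$, so the best response is a threshold policy \cite[Section 3]{HM17}. Our examples will also satisfy the positive threshold condition of that paper.

(H) There is $c>0$ such that $D_t(x)<0$ for all $x\le c$, all $t$ and all $z$.

Let $\Phi(z)$ be the path of means under the best response to $z$. Under (A1)-(A3) and (H), ties have probability zero and $\Phi$ is continuous \cite[Lemma 5]{HM17}. The solutions are then the fixed points of $\Phi$, and at least one exists.

\begin{lemma}\label{lem:pert}
Consider two models with the same $\rho,T,R_2$ and the same Lipschitz $f$. Suppose $|\gamma-\gamma'|\le s$, and that $E|\xi-\xi'|\le s$ and $E|x_0-x_0'|\le s$ under some couplings. Each policy of either model has a counterpart in the other with $E|x_t-x_t'|\le(t+1)s$. For every $z$ their costs differ by at most $Cs(1-\rho)^{-2}$, where $C$ depends only on $f$ and $R_2$.
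\end{lemma}

\proof The player uses the seed to generate the coupled variables of the other model, and takes the actions prescribed there. The bounds follow from $|x\circ y-x'\circ y'|\le|x-x'|+|y-y'|$. \qed

\section{Uniqueness on a Finite Horizon}
\label{sec:uni}

For $T=1$, a larger $z_1$ enlarges the resetting set and cannot raise $Ex_1$, so there is at most one solution. This argument does not extend to $T=2$.

\begin{theorem}\label{thm:uni}
Fix $\rho\in(0,1)$ and a continuous strictly increasing $R_1\ge0$.

i) If $R_1$ is affine, every game satisfying (A1)-(A3) has at most one solution, for every $T$.

ii) If $R_1$ is not affine, there are $R_2,\gamma,\xi,x_0$ satisfying (A1)-(A3) and (H) for which the game with $T=2$ has at least two solutions.
\end{theorem}

\proof Part i) is the argument of \cite{LL07}. Adding the optimality inequalities for two solutions $z,z'$ gives $\sum_t\rho^t(R_2(z_t)-R_2(z'_t))(z_t-z'_t)\le0$, so $z=z'$.

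For ii), take $c\in(0,1)$ with $f(c)\ne cf(1)$. Choose $\theta_0<1$ so close to $1$ that $y_1=\theta_0\circ c$ and $y_2=y_1\circ c$ satisfy
$$
c/y_2\ne f(c)/f(y_2),\qquad (1-\rho)f(y_2)+\rho f(c)<f(y_1).
$$
Pick $q$ strictly between $c/y_2$ and $f(c)/f(y_2)$; then $0<q<1$. For $\xi$ satisfying (A2), let $\theta_1$ be the $q$-quantile of $\theta_0\circ\xi$ and put $\gamma=\rho Qf(\theta_1)$. If $p_2=1$, the threshold at time $1$ is $\theta_1$. Whenever $\rho p_2Qf(0)<\gamma$,
\begin{align}
D_0(x)=\rho p_1Qf(x)+\rho E\min\{\rho p_2Qf(x\circ\xi),\gamma\}-\rho^2p_2Qf(0)-\gamma.\label{D0}
\end{align}
Let $\bar p$ be the value of $p_1$ for which $D_0(\theta_0)=0$ when $p_2=1$. For $g\in\{\id,f\}$, the effect on $Eg(x_2)$ of waiting rather than resetting at $x_0=\theta_0$ is
$$
\Delta(g)=E\big[Qg(\theta_0\circ\xi)1_{\{\theta_0\circ\xi<\theta_1\}}\big]-Qg(0).
$$
Let $m_1,m_2$ be the means at times $1,2$ of a player who waits at $x_0=0$ and then uses the threshold $\theta_1$. As $\xi\to c$ in probability, we have $\theta_1\to y_1$, $\gamma\to\rho f(y_2)$, $Q^2f(0)\to f(c\circ c)$ and
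$$
\Delta(g)\to qg(y_2)-g(c),\qquad \bar p\to\frac{(1-\rho)f(y_2)+\rho f(c)}{f(y_1)},\qquad (m_1,m_2)\to(c,c\circ c).
$$
So we can fix $\xi$ such that
$$
\Delta(\id)\Delta(f)<0,\qquad 0<\bar p<1,\qquad m_1<m_2,\qquad \rho Q^2f(0)<\gamma.
$$
By \eqref{D0}, $D_0(0)\le\rho\max\{p_1,p_2\}Q^2f(0)-\gamma$, and $D_1(0)$ obeys the same bound. Hence, for small $r>0$, waiting is strictly optimal on a fixed neighborhood of $0$ for all prices in $(0,1+2r]$.

Let $s$ be the sign of $\Delta(\id)$ and define the price vectors $p^\pm=(\bar p\pm r^2,\,1\pm sr)$. The derivative of $D_0(\theta_0)$ in $p_2$ at $(\bar p,1)$ is $\rho^2\Delta(f)$, which has sign $-s$. For small $r$, all players in some interval $I_r\ni\theta_0$ of length at most $r$ therefore wait under $p^+$ and reset under $p^-$.

Fix $\mu>0$ with $(1-\mu)m_1+\mu<(1-\mu)m_2$. Let $x_0$ be uniform on $I_r$ with probability $\mu$, and uniform on $[0,r]$ otherwise. Denote by $z^\pm$ the means under the best responses to $p^\pm$. As $r\to0$,
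$$
z_1^+-z_1^-\to\mu\, Q\id(\theta_0)>0,\qquad z_2^+-z_2^-\to\mu\Delta(\id),
$$
and eventually $\max z_1^\pm<\min z_2^\pm$. The four points $(z_t^\pm,p_t^\pm)$, $t=1,2$, thus lie on the graph of a continuous strictly increasing $R_2$ with values in $(0,1+2r]$. For this $R_2$, (H) holds and both $z^+$ and $z^-$ are solutions. \qed

\section{Simulation of Network Games}
\label{sec:sim}

\subsection{The simulation theorem}

In this section and the next,
\begin{align}
R_2(z)=1+(z-z_*)^3,\qquad z_*=1/10,\label{R2}
\end{align}
and $f=R_1$ is a fixed polynomial with rational coefficients which is strictly increasing on $\bS$.

A network game is an affine map $u(d)=Ad+b$ on $[0,1]^n$ with rational data and $\sum_j|A_{ij}|+|b_i|\le1$ for all $i$. Here $d_i$ is the probability that player $i$ uses the second of two actions, and $u_i(d)$ is the advantage of that action. Diagonal entries of $A$ are allowed. For $\eta\in(0,1)$, call $d\in[0,1]^n$ an $\eta$-equilibrium if, for all $i$,
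$$
u_i(d)>\eta\ \Rightarrow\ d_i=1,\qquad u_i(d)<-\eta\ \Rightarrow\ d_i=0.
$$
Call $d\in\{0,1\}^n$ $\eta$-strict if $(2d_i-1)u_i(d)\ge\eta$ for all $i$. The rounding of a vector replaces coordinates below $\eta/4$ by $0$ and coordinates above $1-\eta/4$ by $1$.

\begin{theorem}\label{thm:sim}
Assume \eqref{R2} and that the polynomial $R_1$ is not affine. Given a network game and $\eta,\rho\in(0,1)$, there exist $\gamma$, step function densities for $\xi$ and $x_0$, an integer $T_1$ and numbers $\kappa,\tau>0$ with the following properties. For every $T\ge T_1$, (A1)-(A3) and (H) hold. Moreover, define
$$
d_j(z)=(z_{2j+1}-z_*)/\kappa,\qquad 1\le j\le n.
$$

i) If $z$ is a $\tau$-solution, the rounding of $d(z)$ is an $\eta$-equilibrium, and it is within $\eta/4$ of $d(z)$ in the maximum norm.

ii) For every $\eta$-strict $d^*$ there is a solution $z$ with $\|d(z)-d^*\|_\infty\le\eta/4$.

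iii) If $\rho=1-1/(4n^2+4)$, then $T_1$, $1/\kappa$ and $1/\tau$ are polynomially bounded in $n/\eta$. All data are then rational and computable in time polynomial in $1/\eta$ and the size of $(A,b)$.
\end{theorem}

The idea is as follows. Player $j$ of the network is represented by a small group which reaches the threshold at time $2j$, and $d_j$ is the fraction of it that postpones resetting by one period. A postponement has a faint effect on the later means of $x$ and of $f(x)$. Since $f$ is not linear, the noise can be designed to prescribe these two effects separately at $n$ reading times. The rest of the population holds the mean at the flat point $z_*$, except at the reading times, so only those times transmit incentives. We first build a model with finitely supported distributions, called the atomic model, and smooth it at the end.

\subsection{The scales}

The polynomials $f'(x)$ and $f(x)-xf(1)$ are nonzero. Fix a rational $\theta\in[4/5,1)$ with
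\begin{align}
f'(\theta)>0,\qquad f(\theta)\ne\theta f(1).\label{theta}
\end{align}
The reading times are $t_i=2n^2+2ni+4$, $1\le i\le n$, and $T_0=t_n=4n^2+4$. Let $\Lambda$ be the least integer with
$$
\Lambda\ge\max\{\Lambda_0,\ T_0^2,\ 1/\eta,\ (1-\rho)^{-2},\ \rho^{-T_0}\}.
$$
Put $\omega=\Lambda^{-K}$ and
$$
\varepsilon=\omega^3,\quad \sigma=\omega^7,\quad h=\omega^8,\quad \delta=\omega^{31},\quad m=\omega^{39},\quad \tau=\omega^{155},\quad \kappa=m\theta .
$$
Let $T_1=T_0+\lceil155K\lceil\log_2\Lambda\rceil/(1-\rho)\rceil$, so that $\rho^{T_1}\le\tau$. The constant $\Lambda_0=\Lambda_0(f,K)$ is large enough to give $T_1\le\Lambda$ and to dominate the constants that depend only on $f$ and $\theta$.

We write $X=O^*(Y)$ if $|X|\le\Lambda^CY$. From now on $C$ denotes absolute constants, which do not depend on $K$. Finitely many such estimates occur, and the integer $K$ is fixed so large that every term $O^*(\omega)$ below is at most $\Lambda^{-2}$. The powers of $\omega$ are chosen so that
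\begin{align}
\frac{\sigma}{\varepsilon^2}=\frac h\sigma=\frac{\varepsilon^3}h=\omega,\qquad
\delta^2m\sigma^2=\omega^{115},\qquad \frac{\delta^4}h=\omega^{116},\qquad m^3=\omega^{117},\qquad\frac\tau m=\omega^{116}.\label{scales}
\end{align}

\subsection{The noise}

In the atomic model,
$$
1-\xi=\begin{cases}
(1-h)^2&\text{with probability }1-2\varepsilon\quad\text{(a tick)},\\
0&\text{with probability }\varepsilon\quad\text{(a crash)},\\
(1-\theta)(1-h)^{3-2\ell}&\text{with probability }\varepsilon q_\ell\quad\text{(a timer of length $\ell$)}.
\end{cases}
$$
The probability vector $q$ is supported on the short lengths $2n^2<\ell\le4n^2$ and the long length $\ell=2T_1$. Crashes and timers are called jumps. The $\theta$-rule is the policy which resets exactly when $x>\theta$.

Denote $\langle k\rangle=1-(1-\theta)(1-h)^k$. A player who starts at $0$ and receives $k-1$ ticks and one timer of length $\ell$, in any order, is at $\langle2(k-\ell)+1\rangle$. This point exceeds $\theta$ exactly when $k\ge\ell$. A crash or a second jump also takes the player above $\theta$.

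For $g\in\{\id,f\}$, let $M_g(k)=Eg(x_k)$ under the $\theta$-rule with $x_0=0$, and let
$$
S_g(k)=M_g(k)-M_g(k+1).
$$
Postponing a reset from time $s$ to time $s+1$ changes $Eg(x_t)$ by $S_g(t-s-2)$ for $t\ge s+2$. For $k\le T_1$ we have $S_g(k)=O^*(\varepsilon)$. Put $k_{ij}=t_i-2j-2$.

\begin{lemma}\label{lem:noise}
The vector $q$ can be chosen so that $q_{2T_1}=\frac12+O^*(\omega)$ and, for all $i,j$,
$$
S_{\id}(k_{ij})=\sigma\big(A_{ij}+O^*(\omega)\big),\qquad S_f(k_{ij})=\sigma\big(-1_{\{i=j\}}+O^*(\omega)\big).
$$
\end{lemma}

\proof See Appendix A. \qed

\subsection{The effort cost and the initial distribution}

We choose $\gamma$ so that the $\theta$-rule is optimal for the constant price $1$ on an infinite horizon. Let $H=Qf(\theta)$ and
$$
U=\sum_{k\ge0}\rho^{k+1}Q^k\big[(H-Qf)^+\big],\qquad \gamma=\rho H+\rho U(0),\qquad v=f+\frac{\rho H}{1-\rho}-U .
$$
Put $D=\rho Qv-\rho v(0)-\gamma$.

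\begin{lemma}\label{lem:v}
The function $v$ solves $v=f+\min\{\rho Qv,\gamma+\rho v(0)\}$, and $D(x)$ has the sign of $x-\theta$. Furthermore, $D(x)=\rho(Qf(x)-H)$ for $x\ge\langle-2\rangle$, and
\begin{align}
|D(x)|\ge\Lambda^{-C}h\qquad\text{if }\ |x-\theta|\ge(1-\theta)h/2.\label{gap}
\end{align}
\end{lemma}

\proof We have $\gamma+\rho v(0)=\rho H/(1-\rho)$ and $U=\rho(H-Qf)^++\rho QU$. These give $D=\rho(Qf-H)^+-U$. Since $Qf$ is strictly increasing, $U=0$ on $[\theta,1]$ and $(Qf-H)^+=0$ on $[0,\theta]$. Thus $\min\{D,0\}=-U$, which is the equation for $v$. Also $D$ has the stated sign and $|D|\ge\rho|Qf-H|$. Equality holds for $x\ge\langle-2\rangle$, because then $x\circ\xi\ge\theta$ and $QU(x)=0$. Finally, $(Qf)'\ge f'(\theta)/2$ on a fixed neighborhood of $\theta$, which gives \eqref{gap}. \qed

By Lemma \ref{lem:v} and this bound on $(Qf)'$, there are rational points $\theta_j=\theta+O^*(\delta^3)$ such that
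\begin{align}
\Big|D(\theta_j)+\delta^3\sum_{i=1}^n\rho^{t_i-2j}S_f(k_{ij})\Big|\le\tau,\qquad 1\le j\le n.\label{thj}
\end{align}
The initial distribution consists of the following atoms.
\begin{itemize}
\item For $1\le j\le n$, group $j$ has mass $m(1-2\varepsilon)^{-2j}$ and starts at the point which $2j$ ticks carry to $\theta_j$.
\item For $1\le k\le T_1$, mass $w_k$ starts at $\langle1-2k\rangle$. Without jumps it first exceeds $\theta$ at time $k$.
\item Mass $w_0$ starts at $1-(1-h)^{2T_0}$. A short timer takes it above $\theta$ at once, whereas a long timer alone leaves it below $\theta$ through time $T_1$.
\end{itemize}
A member of group $j$ who has had no jump and no reset before reaching time $2j$ is said to be at node $j$ at that time. For $d\in[0,1]^n$, the policy $\pi^d$ waits at node $j$ with probability $d_j$ and follows the $\theta$-rule away from the nodes. Each node is then reached with probability $m$, and a player who waits there resets one period later. Away from the nodes, every state visited under $\pi^d$ up to time $T_1$ satisfies the distance condition in \eqref{gap}. Let $z^d$ be the path of means under $\pi^d$.

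\begin{lemma}\label{lem:mass}
There are positive $w_0,\dots,w_{T_1}$, giving total mass one, such that $z^0_{t_i}=z_*+\delta+m\sigma b_i$ for $1\le i\le n$, and $z_t^0=z_*$ for all other $t$ with $1\le t\le T_1$.
\end{lemma}

\proof See Appendix A. \qed

Group $j$ contributes $md_jQ\id(\theta_j)$ to $z^d_t-z^0_t$ at $t=2j+1$, and $md_jS_{\id}(t-2j-2)$ at later times. Lemmas \ref{lem:noise} and \ref{lem:mass} therefore yield
\begin{align}
z^d_{t_i}=z_*+\delta+m\sigma\big(u_i(d)+O^*(\omega)\big),\qquad z^d_{2j+1}=z_*+\kappa\big(d_j+O^*(\omega)\big).\label{zd}
\end{align}

\subsection{Approximate solutions of the atomic model}

Fix $T\ge T_1$. Call $(z,\pi)$ a near-solution if $\pi$ is $O^*(\tau)$-optimal against $z\in\bS^{T+1}$ and, for each $1\le t\le T_1$, either $z_t=E^\pi x_t+O^*(\tau)$, or $t$ is a reading time and $|z_t-z_*|\le2\delta$.

A slip is an action, taken away from the nodes, which disagrees with the $\theta$-rule. Let $\chi$ be the time of the first slip under $\pi$, and let $P_t=P(\chi<t)$. Consider the policy which follows $\pi$ before time $\chi$ and the $\theta$-rule from time $\chi$ on. Let $d_j$ be its conditional probability of waiting at node $j$. Its state process has the same law as under $\pi^d$, and agrees with that of $\pi$ through time $\chi$. Hence
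\begin{align}
|E^\pi g(x_t)-E^{\pi^d}g(x_t)|\le(\max g-\min g)P_t\label{couple}
\end{align}
for continuous $g$. We call $d$ the vector associated with $\pi$.

The price is not assumed to be close to $1$, so solutions unrelated to the network game have to be excluded. The next lemma does this.

\begin{lemma}\label{lem:apriori}
Every near-solution satisfies $P_{T_0}=O^*(\omega^{116})$ and $\sum\rho^t|p_t-1|=O^*(\omega^{116})$, where the sum is over all $1\le t\le T$ other than the reading times.
\end{lemma}

\begin{lemma}\label{lem:node}
Suppose a near-solution has $z_{t_i}=z_*+\delta+m\sigma e_i$ with $|e_i|\le2$ for all $i$, and let $d$ be the associated vector. If $e_j\ge\eta/4$, then $d_j=1-O^*(\omega)$. If $e_j\le-\eta/4$, then $d_j=O^*(\omega)$.
\end{lemma}

Both lemmas are proved in Appendix B.

\subsection{Proof of Theorem \ref{thm:sim}}

Spread each atom of $\xi$ and $x_0$ uniformly over an adjacent subinterval of $\bS$ of length $\tau$. Mix the new law of $\xi$ with the uniform law on $\bS$, giving the latter weight $\tau$. Replace $\gamma$ by a rational number within $\tau$ of it. The resulting game satisfies (A1)-(A3).

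For every $z$, the functions $V_t$ have Lipschitz constant at most $2\max f'/(1-\rho)$. Since $E\xi=O^*(\varepsilon)$, we get $D_t(x)\le O^*(\varepsilon)-\rho f(\theta)<0$ for $x\le\varepsilon$, which is (H). By Lemma \ref{lem:pert}, a $\tau$-optimal policy of this game has an $O^*(\tau)$-optimal counterpart in the atomic model. Their means differ by $O^*(\tau)$ up to time $T_1$.

i) A $\tau$-solution $z$ thus gives a near-solution in which $z_t=E^\pi x_t+O^*(\tau)$ for every $t\le T_1$. Let $d$ be the associated vector. By Lemma \ref{lem:apriori} and \eqref{couple}, $z_t=z_t^d+O^*(\omega^{116})$ for $t\le T_0$. Now \eqref{zd} shows that $d(z)=d+O^*(\omega)$, and that Lemma \ref{lem:node} applies with $e=u(d)+O^*(\omega)$.

The rounding $\hat d$ of $d(z)$ is within $\eta/4$ of $d(z)$ and within $\eta/2$ of $d$. If $u_j(\hat d)>\eta$, then $u_j(d)>\eta/2$ and $e_j\ge\eta/4$. Hence $d_j=1-O^*(\omega)$ and $\hat d_j=1$. The case $u_j(\hat d)<-\eta$ is symmetric.

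ii) Let $\Gamma$ project the coordinate $z_{t_i}$ onto the interval
$$
z_*+\delta+m\sigma\,[u_i(d^*)-\eta/2,\ u_i(d^*)+\eta/2],\qquad1\le i\le n,
$$
and leave the other coordinates unchanged. By Brouwer's theorem, $z=\Gamma(\Phi(z))$ for some $z$. The best response to $z$ gives a near-solution with $|e_i|\le2$ and $(2d_i^*-1)e_i\ge\eta/2$. By Lemma \ref{lem:node}, its associated vector is $d^*+O^*(\omega)$. Lemma \ref{lem:apriori}, \eqref{couple} and \eqref{zd} then give
$$
\Phi(z)_{t_i}=z_*+\delta+m\sigma\big(u_i(d^*)+O^*(\omega)\big),\qquad d(z)=d^*+O^*(\omega).
$$
So $\Gamma$ does not move $\Phi(z)$, and $z$ is a solution.

iii) Here $\rho^{-T_0}\le4$, so $\Lambda$ and $1/\omega$ are polynomially bounded in $n/\eta$. Appendix A obtains $q$ from $2n^2$ successive affine equations, rounding each answer to a multiple of $h$. The $\theta_j$ are found by bisection. Up to time $T_1$ the policy $\pi^0$ visits polynomially many states, and these states and their probabilities are rationals of polynomial length. So all the means are computed exactly, and the $w_k$ come from one linear system. To approximate $\gamma$, truncate the series for $U(0)$ after $2T_1$ terms; only paths with at most one jump contribute. \qed

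\section{Multiplicity and Computational Complexity}
\label{sec:comp}

\subsection{The number of solutions}

\begin{theorem}\label{thm:many}
Assume \eqref{R2} and that the polynomial $R_1$ is not affine. For every $\rho\in(0,1)$ and $n\ge1$ there are $\gamma,\xi,x_0$ satisfying (A1)-(A3) and (H), and an integer $T_1$, such that the game has at least $2^n$ solutions for every $T\ge T_1$. It has at most one stationary equilibrium. For fixed $\rho$ and $R_1$ one can take $T_1=O(n^2)$.
\end{theorem}

\proof For $u_i(d)=(2d_i-1)/3$, every $d\in\{0,1\}^n$ is $\frac13$-strict. Apply Theorem \ref{thm:sim}-ii) and \cite[Theorem 7]{HM17}. For fixed $\rho$ we have $\log\Lambda=O(n^2)$, which bounds $T_1$. \qed

\subsection{Computing a solution}

An instance consists of rational $\rho$ and $\gamma$, step function densities for $\xi$ and $x_0$ with rational data, the former positive, and a horizon $T$ in unary. The problem ${\rm MFG}(R_1)$ is to find a $\tau$-solution, given an instance and the integer $1/\tau$ in unary. The class PPAD \cite{P94} has approximate Brouwer fixed points and Nash equilibria among its complete problems.

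\begin{theorem}\label{thm:ppad}
Assume \eqref{R2}, and let $R_1$ be a strictly increasing polynomial with rational coefficients. If $R_1$ is affine, ${\rm MFG}(R_1)$ is solvable in polynomial time. Otherwise it is PPAD-complete, and it is PPAD-hard already on instances satisfying (H).
\end{theorem}

\proof The algorithm and membership in PPAD are in Appendix C. For hardness we use the following result of \cite{DFHM22}, which sharpens \cite{R18}. In polymatrix games with two actions per player and payoffs in $[0,1]$, it is PPAD-hard to find a mixed profile in which every action played is within $1/4$ of optimal.

In such a game the advantage of the second action is an affine function of $d\in[0,1]^n$ with values in $[-1,1]$. Dividing it by $3$ gives a network game whose $\frac1{12}$-equilibria are the required profiles. Parts i) and iii) of Theorem \ref{thm:sim} complete the reduction. \qed

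\subsection{Testing agreement of the solutions}

One might still hope to test efficiently whether a given instance makes a definite prediction. The next result is an analog of the theorem of \cite{GZ89} on second equilibria of finite games.

\begin{theorem}\label{thm:np}
Assume \eqref{R2} and that the polynomial $R_1$ is not affine. Given an instance satisfying (H) and an inverse polynomial $\kappa>0$, it is NP-hard to distinguish the following cases: a) two solutions satisfy $|z_3-z_3'|\ge\kappa/2$; b) any two solutions satisfy $|z_3-z_3'|\le\kappa/100$.
\end{theorem}

\proof Take a 3-SAT formula with $k\ge1$ clauses. Use a coordinate $d_1$, a coordinate $d_c$ for each clause, and a coordinate $d_l$ for each literal. With $M=2k+10$ and $\eta=1/(8M)$, define
$$
Mu_1=\sum_cd_c-k+\tfrac12,\qquad Mu_c=\sum_{l\in c}d_l-\tfrac12,\qquad Mu_l=d_1-\tfrac12-8d_{\neg l}.
$$
The vector $0$ is $\eta$-strict. A satisfying assignment, together with $d_1=1$ and all $d_c=1$, gives another $\eta$-strict vector. In that case a) holds by Theorem \ref{thm:sim}-ii).

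Conversely, suppose an $\eta$-equilibrium has $d_1>0$. Every positive coordinate has $Mu_i\ge-1/8$. Hence all $d_c$ are positive, each clause contains a literal with $d_l\ge1/8$, and such a literal has $d_{\neg l}\le5/64$. The literals with $d_l\ge1/8$ are therefore consistent and satisfy the formula. If the formula is unsatisfiable, Theorem \ref{thm:sim}-i) thus gives $|z_3-z_*|\le\kappa\eta/4$ for every solution, and b) holds. \qed

\section{Conclusion}
\label{sec:con}

In the resetting game, positive externalities allow at most one stationary equilibrium, but they guarantee a unique finite horizon solution only in the Lasry--Lions case of affine $R_1$. For the cubic externality \eqref{R2} and polynomial $R_1$, the same line separates polynomial time from PPAD-completeness. Our proofs do not decide the complexity when $R_2'$ is bounded away from zero, or when the noise is a fixed law such as the uniform one. They also leave open how the constructed solutions behave as $t\to\infty$.

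\section*{Appendix A: Proofs of Lemmas \ref{lem:noise} and \ref{lem:mass}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent{\it Proof of Lemma \ref{lem:noise}.} Put $r_k=\sum_{\ell>k}q_\ell$. Then $r_k=1$ for $k\le2n^2$. We must choose a nonincreasing nonnegative sequence $r_k$, $2n^2<k\le4n^2$, whose last term is $q_{2T_1}$.

Start the $\theta$-rule at $0$. Let $L_k$ be the probability that at time $k$ no jump has occurred since the last visit to $0$. Let $W_k$ be the probability that one has occurred and the state is still below $\theta$. In these two cases the state is within $O^*(h)$ of $0$ and of $\theta$, respectively. All other players reset. Hence, for $g\in\{\id,f\}$,
\begin{align}
M_g(k+1)=L_kQg(0)+W_kQg(\theta)+O^*(h),\qquad L_{k+1}=1-2\varepsilon L_k-W_k.\label{ML}
\end{align}
Decomposing at the last visit to $0$ gives
\begin{align}
W_k=\sum_{l=0}^{k-1}\beta_l\,(k-l)\,\varepsilon(1-2\varepsilon)^{k-l-1}r_{k-l}=k\varepsilon r_k+O^*(\varepsilon^2),\label{W}
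\end{align}
where $\beta_0=1$ and $\beta_l=1-L_{l-1}-W_{l-1}=O^*(\varepsilon)$ for $l\ge1$. These estimates are uniform in $q$. Note that $W_k$ depends only on $r_1,\dots,r_k$ and is affine in $r_k$, while $L_k=1-O^*(\varepsilon)$ depends only on $r_1,\dots,r_{k-1}$.

Write $\nabla L_k=L_k-L_{k-1}$, and likewise for $W$. By \eqref{ML},
\begin{align}
S_g(k)=-\nabla L_k\,Qg(0)-\nabla W_k\,Qg(\theta)+O^*(h),\qquad \nabla L_k=-2\varepsilon\nabla L_{k-1}-\nabla W_{k-1}.\label{S}
\end{align}
We have $Qg(0)=\varepsilon(g(\theta)+g(1))+O^*(h)$ and $Qg(\theta)=g(\theta)+O^*(\varepsilon)$. Therefore
$$
Q\id(0)\,Qf(\theta)-Q\id(\theta)\,Qf(0)=\varepsilon\big(f(\theta)-\theta f(1)\big)+O^*(\varepsilon^2).
$$
By \eqref{theta}, the system
$$
X_{ij}Q\id(0)+Y_{ij}Q\id(\theta)=-\sigma A_{ij},\qquad X_{ij}Qf(0)+Y_{ij}Qf(\theta)=\sigma1_{\{i=j\}}
$$
has a solution with $X_{ij},Y_{ij}=O^*(\sigma/\varepsilon)=O^*(\varepsilon\omega)$. This is where the nonlinearity of $f$ is used.

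The lags $k_{ij}=2n^2+2(ni-j+1)$ run exactly once through the even integers in $(2n^2,4n^2]$. By \eqref{S} and $h=\sigma\omega$, it suffices to arrange, for $k=k_{ij}$ and up to errors $O^*(h)$, that
$$
\nabla W_{k-1}=-X_{ij}-2\varepsilon\nabla L_{k-1},\qquad \nabla W_k=Y_{ij}.
$$
So each $k\in(2n^2,4n^2]$ has one target for $\nabla W_k$. It has size $O^*(\varepsilon\omega)$ and is known before $r_k$ is chosen.

Suppose $r_{k-1}\ge1/3$. By \eqref{W}, $\nabla W_k=\varepsilon(kr_k-(k-1)r_{k-1})+O^*(\varepsilon^2)$. This is below $-\varepsilon/4$ at $r_k=0$ and above $\varepsilon/4$ at $r_k=r_{k-1}$, so the target is attained in between. Round that value of $r_k$ down to a multiple of $h$, which causes an admissible error. Then $kr_k=(k-1)r_{k-1}+O^*(\omega)$, uniformly in $k$. Summing gives $r_k=2n^2/k+O^*(\omega)\ge1/3$. The induction therefore continues up to $r_{4n^2}=\frac12+O^*(\omega)$. \qed

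\noindent{\it Proof of Lemma \ref{lem:mass}.} Let $Z_k(t)$ be the mean at time $t$, under the $\theta$-rule, of a player starting from the atom with mass $w_k$. Then
$$
Z_k(t)=\theta1_{\{t\le k\}}+O^*(\varepsilon),\qquad 0\le k\le T_1,\quad 1\le t\le T_1.
$$
Paths with two jumps have probability $O^*(\varepsilon^2)$. Counting the other paths gives
\begin{align}
Z_0(t)&=\varepsilon(\theta+1)+(t-1)\varepsilon q_{2T_1}\theta+O^*(\varepsilon^2),\label{Z0}\\
Z_{T_1}(t)&=(1-2\varepsilon t)\theta+\varepsilon(\theta\circ\theta+1)+O^*(\varepsilon^2).\label{Z1}
\end{align}
After the contributions of the $n$ groups are moved to the right, the requirements form a square linear system
$$
\sum_kw_k=1+O^*(m),\qquad \sum_kw_kZ_k(t)=z_*+O^*(\delta),\quad1\le t\le T_1.
$$
Its matrix is within $O^*(\varepsilon)$ of a triangular matrix whose inverse is bidiagonal with bounded entries. So it has a unique solution, and
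$$
w_0=1-z_*/\theta+O^*(\varepsilon),\qquad w_{T_1}=z_*/\theta+O^*(\varepsilon),\qquad w_k=O^*(\varepsilon)\quad(0<k<T_1).
$$
For $0<t<T_1$, subtract equation $t$ from equation $t+1$ and use \eqref{Z0}-\eqref{Z1}. This gives
$$
w_t=\varepsilon\,(q_{2T_1}w_0-2w_{T_1})+O^*(\varepsilon^2)\ge\varepsilon\big(\tfrac3{16}-O^*(\omega)\big)>0,
$$
because $z_*/\theta\le1/8$. \qed

\section*{Appendix B: Proofs of Lemmas \ref{lem:apriori} and \ref{lem:node}}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

Throughout this appendix $y_t=z_t-z_*$, so that $p_t=1+y_t^3$.

\medskip
\noindent{\it Proof of Lemma \ref{lem:apriori}.} Almost all the mass stays near the two points $0$ and $\theta$, on which $f$ agrees with a linear function. We use this to carry out the Lasry--Lions comparison approximately.

Telescoping with the equation for $v$ and using $\rho^{T_1}\le\tau$, we get for every policy
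$$
J(\pi,z)=Ev(x_0)+G(\pi)+\sum_{t=0}^{T_1}\rho^ty_t^3E^\pi f(x_t)+O^*(\tau),
$$
where $G(\pi)=E^\pi\sum_{t<T_1}\rho^t[D(x_t)^+(1-a_t)+D(x_t)^-a_t]$. Let $\Sigma=\sum_{t=1}^{T_1}\rho^tP_t$. At the first slip \eqref{gap} applies, so
$$
G(\pi)\ge\Lambda^{-C}h\sum_{t<T_1}\rho^tP(\chi=t)\ge\Lambda^{-C}h(1-\rho)\Sigma.
$$
Only the nodes contribute to $G(\pi^0)$, so $G(\pi^0)=O^*(m\delta^3)$. Denote $F_t=E^\pi f(x_t)-E^{\pi^0}f(x_t)$. The inequality $J(\pi,z)\le J(\pi^0,z)+O^*(\tau)$ now yields, with a larger $C$,
\begin{align}
\Lambda^{-C}h\Sigma+\sum_{t=1}^{T_1}\rho^ty_t^3F_t\le O^*(\delta^4).\label{LL}
\end{align}
We claim that for $1\le t\le T_1$,
\begin{align}
y_t^3F_t\ge-O^*(\delta^4+\varepsilon^3P_t).\label{claim}
\end{align}
By \eqref{couple}, $F_t=O^*(P_t+m)$, which proves the claim if $|y_t|\le2\delta$.

Otherwise $E^\pi x_t-z^0_t=y_t+O^*(\delta)$. Let $\lambda=f(\theta)/\theta$ and $\varphi=f-\lambda\,\id$, so that $\varphi(0)=\varphi(\theta)=0$. Under any policy, a player without jumps stays within $O^*(h)$ of $\{0,\theta\}$. Hence $E\varphi(x_t)=O^*(\varepsilon)$ under both $\pi$ and $\pi^0$. By \eqref{couple} the two expectations also differ by $O^*(P_t+m)$. It follows that
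$$
F_t=\lambda y_t+\zeta_t,\qquad \zeta_t=O^*\big(\delta+\min\{\varepsilon,P_t\}\big).
$$
Since $\lambda y^4+y^3\zeta\ge-\zeta^4/\lambda^3$ for all real $y$ and $\zeta$, \eqref{claim} holds in this case too.

By \eqref{LL} and \eqref{claim}, $\Sigma\le O^*(\delta^4/h)+O^*(\varepsilon^3/h)\Sigma$. By \eqref{scales}, $\Sigma=O^*(\omega^{116})$. The first assertion follows from $\rho^{-T_0}\le\Lambda$. If $t\le T_1$ is not a reading time, then $|y_t|\le P_t+O^*(m)$, so $|y_t|^3=O^*(P_t+m^3)$. Summing over these times, and bounding the times after $T_1$ by $O^*(\rho^{T_1})$, gives the second assertion. \qed

\noindent{\it Proof of Lemma \ref{lem:node}.} Consider the infinite horizon problem whose price is $p_t$ at the reading times and $1$ at all other times. Let $\tilde V_t$ and $\tilde D_t$ be its value and advantage functions. Comparing the cost of each policy in the two problems, and using Lemma \ref{lem:apriori} and $\rho^T\le\tau$, we obtain
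\begin{align}
D_{2j}(\theta_j)=\tilde D_{2j}(\theta_j)+O^*(\omega^{116}).\label{DD}
\end{align}
Moreover, $\tilde D_t=D$ for $t\ge T_0$, and $\tilde D_t=D+O^*(\delta^3)$ uniformly for all $t$. By \eqref{gap}, the $\theta$-rule is optimal in this problem after either action at node $j$. It is also optimal for the constant price $1$. Its cost is affine in the prices, so
$$
\tilde D_{2j}(\theta_j)=D(\theta_j)+\sum_{i=1}^n\rho^{t_i-2j}y_{t_i}^3S_f(k_{ij}).
$$
We have $y_{t_i}^3-\delta^3=3\delta^2m\sigma(e_i+O^*(\omega))$. Now \eqref{thj}, Lemma \ref{lem:noise}, \eqref{DD} and \eqref{scales} give
$$
D_{2j}(\theta_j)=-3\rho^{t_j-2j}\omega^{115}\big(e_j+O^*(\omega)\big).
$$
If $e_j\ge\eta/4$, this is at most $-\Lambda^{-C}\omega^{115}$. By \eqref{regret}, the probability that $\pi$ reaches node $j$ and resets there is $O^*(\tau\omega^{-115})=O^*(m\omega)$. Hence
$$
m(1-d_j)\le O^*(m\omega)+P_{2j}=O^*(m\omega).
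$$
If $e_j\le-\eta/4$, the same argument bounds the probability of waiting. \qed

\section*{Appendix C: Upper Bounds in Theorem \ref{thm:ppad}}
\renewcommand{\theequation}{C.\arabic{equation}}
\setcounter{equation}{0}

Round the state down to a multiple of $1/M$ at time $0$ and after each transition. This defines a finite Markov decision process $\bar x_t$ whose probabilities are rational and computable in polynomial time. With the same noise and actions, $|x_t-\bar x_t|\le(t+1)/M$.

As the policy varies, the vectors $\nu=(P(\bar x_t=x,a_t=a))_{t,x,a}$ fill the polytope $\Pi$ defined by the flow conservation equations. Let $z(\nu)$ be the path of means of $\nu$, and set $c(\nu)_{t,x,a}=\rho^t[f(x)R_2(z_t(\nu))+\gamma a]$. Take $M$ to be a large constant multiple of $(T+1)^2/\tau$. Then $z(\nu)$ is a $\tau$-solution whenever
\begin{align}
c(\nu)\cdot(\nu-\nu')\le\tau/2\qquad\text{for all }\nu'\in\Pi.\label{VI}
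\end{align}

If $f(x)=\lambda x$, then $c$ is the gradient of the convex function
$$
\nu\mapsto\sum_t\rho^t\Big[\lambda\int_0^{z_t(\nu)}R_2(y)dy+\gamma\sum_x\nu_{t,x,1}\Big],
$$
whose curvature constant on $\Pi$ is $O(T)$. The Frank--Wolfe method reaches \eqref{VI} within $O(T/\tau)$ iterations \cite[Theorem 2]{J13}. Each iteration solves one finite dynamic program.

For general $f$, let $\Psi(\nu)$ be the Euclidean projection of $\nu-c(\nu)$ onto $\Pi$. This map is computable in polynomial time and has a Lipschitz constant of polynomial bit length. For such maps, finding $\nu$ with $\|\Psi(\nu)-\nu\|\le s$, for a given rational $s>0$, is in PPAD \cite{EY10,P94}. The projection inequality gives $c(\nu)\cdot(\nu-\nu')\le s(\|c(\nu)\|+{\rm diam}\,\Pi)$, so a sufficiently small $s$ yields \eqref{VI}. \qed

\end{document}
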